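\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,a4wide}

\title{Metastability of the Hybrid Steepest Descent Method\\ via Nested Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of K\"ornlein's quantitative convergence theorems for the Hybrid Steepest Descent Method. For one nonexpansive mapping and for finite families, we obtain explicit rates of metastability from the same data as he does, together with an approximate variational inequality for the iterates. The main step is a pigeonhole argument on a decreasing chain of convex sets. For a fixed contraction constant, the number of function iterations in the rates drops from quasi-polynomial to polynomial in $1/\varepsilon$.
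\end{abstract}

\section{Introduction}

Let $S$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\F:H\to H$. The \emph{Variational Inequality Problem} (VIP) asks for a point $u^*\in S$ with $\langle\F u^*,x-u^*\rangle\ge0$ for all $x\in S$. When $\F$ is the gradient of a convex function, these points are its minimizers over $S$. If $\F$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone and $0<\mu<2\eta/\kappa^2$, then $\G:=I-\mu\F$ is a strict contraction, and the condition becomes
\begin{equation*}
 \langle\G u^*-u^*,x-u^*\rangle\le0\quad\text{for all }x\in S.\tag{VIP}
\end{equation*}
Equivalently, $u^*$ is the fixed point of $P_S\circ\G$, where $P_S$ is the metric projection.

Suppose that $S$ is the common fixed point set of nonexpansive mappings $T_1,\ldots,T_N$. Yamada's Hybrid Steepest Descent Method \cite{Yamada} is the iteration
\begin{equation}\label{eq:hsdm}
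 u_n:=S_nu_{n-1},\qquad S_n:=(1-\lambda_n)T_{[n]}+\lambda_n\G T_{[n]},
\end{equation}
where $[n]\in\{1,\ldots,N\}$ is congruent to $n$ modulo $N$. Assuming $\lambda_n\to0$ and $\sum\lambda_n=\infty$, Yamada proved that $u_n\to u^*$ strongly in two situations:
\begin{enumerate}[label=(\alph*)]
 \item $N=1$ and $(\lambda_n-\lambda_{n+1})/\lambda_{n+1}^2\to0$;
 \item $\sum|\lambda_{n+N}-\lambda_n|<\infty$, and $S$ is the fixed point set of $T_N\cdots T_1$ and of its cyclic rearrangements.
\end{enumerate}

K\"ornlein \cite{Koernlein} made both results quantitative. His Theorems 6.7, 6.10 and 6.11 treat one mapping. They give a rate of metastability for the resolvent $v_n=S_nv_n$, a rate for $(u_n)$ in situation (a), and an approximate form of (VIP). His Theorem 7.9 gives a rate in situation (b). We prove these results, with new formulas for the rates, as Theorems \ref{thm:res}, \ref{thm:single} and \ref{thm:family}. The only theorems we use without proof are the projection theorem in Hilbert space and, to define $v_n$, Banach's fixed point theorem.

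\begin{notation}
Throughout, $C\subseteq H$ is nonempty, closed and convex with $\diam C\le d\in\NN^*$. Boundedness is removed in Corollary \ref{cor:unbounded}. The mappings $T_1,\ldots,T_N:C\to C$ are nonexpansive, $\G:C\to C$ is any $\tau$-contraction with $0\le\tau<1$, $u_0\in C$, and $(\lambda_n)\subset(0,1]$. We fix $\chi:\NN\to\NN$ with $\lambda_i\le1/k$ whenever $k\ge1$ and $i\ge\chi(k)$, and put
\[
 \sigma:=1-\tau,\qquad r(x):=\max_{1\le l\le N}\|T_lx-x\|.
\]
For a function $f$ on the natural numbers, $f^{(n)}$ is its $n$-th iterate and $f^M(n):=\max_{i\le n}f(i)$. Finally, $[m;n]:=\{m,\ldots,n\}$.
\end{notation}

\section{Relation to Viscosity Methods and to Earlier Rates}

K\"ornlein's proof runs the Picard iteration of $P_S\circ\G$ with Kohlenbach's approximate projections \cite{Kohlenbach}. Each projection has to anticipate the next one. This leads to a recursion on higher-type counterfunctions, whose solutions must then be majorized.

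The closest later work is by Kohlenbach and Pinto \cite[Theorems 3.6 and 3.11]{KP}, and it is the simplest earlier route known to us. It concerns Moudafi's viscosity method \cite{Moudafi}, in which $\G$ replaces $\G T_{[n]}$ in \eqref{eq:hsdm}. For $N=1$ this includes Yamada's method, since $\G T_1$ is a contraction. Analyzing an argument of Suzuki \cite{Suzuki}, they transform rates for the Browder and Halpern schemes into rates for the viscosity schemes, even in hyperbolic spaces. The transformation nests the input rate recursively inside its own counterfunction. That input rate is a separate theorem, supplied for instance by \cite{Kohlenbach} or, for finite families, by Ferreira, Leu\c{s}tean and Pinto \cite{FLP}. A qualitative reduction of Yamada's method to Halpern's appears in \cite{AK}. Firmino \cite{Firmino} gives rates for quadratic minimization, where an objective function is available.

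Our proof needs no input rate, no recursion on counterfunctions and no majorization of functionals. We enclose the approximate fixed points in intersections of half-spaces, onto which one can project exactly. The counterfunction serves only to select a decreasing chain of such sets, and one geometric lemma about chains does the rest.

Several ingredients are borrowed. The half-spaces relax those defining the attractive points of Takahashi and Takeuchi \cite{TT}. The quantity that decreases in Lemma \ref{lem:chain} is twice Fukushima's regularized gap function \cite{Fukushima}. Picard steps also drive the proofs in \cite{Koernlein,KP}, and the passage from approximate minimality to an inner product inequality is as in \cite{Kohlenbach}. Theorem \ref{thm:vip} plays the role of \cite[Theorem 5.6]{Koernlein} and is stated in the form used for projections in \cite{FLP}. The estimates on the iterates in Sections \ref{sec:single} and \ref{sec:family} follow the familiar pattern of \cite{Bauschke,Yamada,Xu,Koernlein}; we prove them in full.

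We use four properties of $S_n:C\to C$. For $x,y\in C$,
\begin{align}
 \|S_nx-S_ny\|&\le(1-\sigma\lambda_n)\|x-y\|,\tag{S1}\label{S1}\\
 \|S_nx-T_{[n]}x\|&\le d\lambda_n,\tag{S2}\label{S2}\\
 \|S_{n+N}x-S_nx\|&\le d|\lambda_{n+N}-\lambda_n|,\tag{S3}\label{S3}\\
 \|S_nx-x-\lambda_n(\G x-x)\|&\le r(x).\tag{S4}\label{S4}
\end{align}
The first three are immediate, and the vector in \eqref{S4} equals $(1-\lambda_n)(T_{[n]}x-x)+\lambda_n(\G T_{[n]}x-\G x)$. The mappings $(1-\lambda_n)T_{[n]}+\lambda_n\G$ have the same four properties, so all our results also hold for Moudafi's method.

\section{Metastability and Approximate Solutions}

Computable rates of convergence do not exist in this generality \cite{Neumann}. One therefore bounds the position of a long stretch on which the sequence is almost constant; such a bound is a rate of metastability in the sense of Tao \cite{Tao}. The next definition also records that the points of this stretch almost satisfy (VIP).

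\begin{definition}\label{def:control}
Let $\varepsilon\in(0,1]$ and $g:\NN\to\NN$, and write $\tilde g(n):=n+g(n)$. A pair $(\Phi,B)\in\NN\times\NN^*$ \emph{controls} a sequence $(x_n)\subset C$ \emph{at} $(\varepsilon,g)$ if there is an $n\le\Phi$ such that, for all $i,j\in[n;\tilde g(n)]$,
\begin{enumerate}[label=(\roman*)]
 \item $\|x_i-x_j\|\le\varepsilon$, and
 \item $\langle\G x_i-x_i,x-x_i\rangle\le2d\varepsilon$ for all $x\in C$ with $r(x)\le1/B$.
\end{enumerate}
\end{definition}

Clause (i) is metastability. Control at $(\varepsilon/(2d),g)$ gives both conclusions of \cite[Theorem 6.11]{Koernlein} with $\varepsilon'=1/B$. It gives slightly more, since $n$ does not depend on $x$ and (ii) holds on the whole interval.

For $w,z,x\in C$ we have
\begin{equation}\label{eq:cont}
 \langle\G w-w,x-w\rangle\le\langle\G z-z,x-z\rangle+3d\|w-z\|,
\end{equation}
because the two inner products differ by $\langle(\G w-w)-(\G z-z),x-w\rangle+\langle\G z-z,z-w\rangle$. Hence (i) and (ii) both follow once we find $z\in C$ such that
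\begin{equation}\label{eq:goal}
 \|x_i-z\|\le\frac\varepsilon2\ \text{ for }i\in[n;\tilde g(n)],
 \qquad
 \langle\G z-z,x-z\rangle\le\frac\varepsilon2\ \text{ whenever }r(x)\le\frac1B.
\end{equation}

\section{A Quantitative Solution to the VIP by Subdivision}

Put $R:=\lceil4/\sigma^2\rceil$ and $\theta:=\tau+\sigma/2<1$. If $K$ is nonempty, closed and convex, the characterization $\langle p-P_Kp,x-P_Kp\rangle\le0$ of the projection can be written as
\begin{equation}\label{eq:proj}
 \|x-P_Kp\|^2\le\|p-x\|^2-\dist(p,K)^2\qquad(p\in H,\ x\in K).
\end{equation}
We show that in every long chain of convex sets, the VIP over some member is almost solved by a point of the \emph{next} member.

\begin{lemma}\label{lem:chain}
Let $L\in\NN$, and let $K_0\supseteq K_1\supseteq\dots\supseteq K_{R^L}$ be nonempty closed convex subsets of $C$. Then there are $i<R^L$ and $z\in K_{i+1}$ such that
\begin{equation}\label{eq:gap}
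 \|\G z-z\|^2-\|\G z-x\|^2\le(\theta^Ld)^2\quad\text{for all }x\in K_i.
\end{equation}
Consequently, $\langle\G z-z,x-z\rangle\le\theta^Ld^2$ for all $x\in K_i$.
\end{lemma}

\begin{proof}
We use induction on $L$. For $L=0$, any $z\in K_1$ will do. Given a chain $K_0\supseteq\dots\supseteq K_{R^{L+1}}$, apply the induction hypothesis to $K_0,K_R,K_{2R},\ldots$. This gives an index $a$ and a point $z\in K_{a+R}$ for which the inequality in \eqref{eq:gap} holds on $K_a$. With $s:=\theta^Ld$, $p:=\G z$ and $D_j:=\dist(p,K_j)^2$, we thus have
\[
 \|p-z\|^2-s^2\le D_a\le D_{a+1}\le\dots\le D_{a+R}\le\|p-z\|^2.
\]
So some $i\in[a;a+R-1]$ satisfies $D_{i+1}-D_i\le s^2/R\le e^2$, where $e:=\sigma s/2$.

Let $y:=P_{K_i}p$ and $z':=P_{K_{i+1}}p$. Since $z'\in K_i$ and $z\in K_{i+1}$, \eqref{eq:proj} gives $\|z'-y\|\le e$ and $\|z-z'\|\le s$. In particular, $\|\G z'-p\|\le\tau s$. For $x\in K_i$ and $b:=\|x-y\|$, it also gives $\|p-x\|^2\ge D_i+b^2$. Therefore
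\begin{align*}
 \|\G z'-z'\|^2-\|\G z'-x\|^2
 &=D_{i+1}-\|p-x\|^2+2\langle\G z'-p,x-z'\rangle\\
 &\le e^2-b^2+2\tau s(b+e)\\
 &=(e+\tau s)^2-(b-\tau s)^2\le(\theta s)^2.
\end{align*}
Thus $i$ and $z'$ satisfy \eqref{eq:gap} for $L+1$.

For the last assertion, put $t:=\theta^L$ and apply \eqref{eq:gap} to $z+t(x-z)\in K_i$. This gives $2t\langle\G z-z,x-z\rangle\le t^2\|x-z\|^2+t^2d^2\le2t^2d^2$.
\end{proof}

The sets $\{x\in C:r(x)\le\delta\}$ need not be convex. In their place we use, for $m\in\NN^*$,
\[
 C_m:=\left\{x\in C:\ \|T_ly-x\|^2-\|y-x\|^2\le1/m^2\ \text{ for all }y\in C,\ 1\le l\le N\right\}.
\]

\begin{lemma}\label{lem:sets}
The sets $C_m$ are closed, convex and decreasing in $m$. For $x\in C$,
\[
 r(x)\le\frac1{2dm^2}\quad\Longrightarrow\quad x\in C_m\quad\Longrightarrow\quad r(x)\le\frac1m.
\]
\end{lemma}

\begin{proof}
Each defining inequality is affine and continuous in $x$, as $\|x\|^2$ cancels, and it becomes stronger as $m$ grows. The first implication follows from
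\[
 \|T_ly-x\|^2-\|y-x\|^2\le\|T_ly-x\|^2-\|T_ly-T_lx\|^2\le2d\|T_lx-x\|.
\]
For the second, take $y=x$.
\end{proof}

For $\gamma\in(0,1]$ and $f:\NN^*\to\NN^*$, define
\begin{equation}\label{eq:B}
 B(\gamma,f):=\hat f^{(R^L)}(1),\quad\text{where }\ \hat f(m):=\max\{f(2dm^2),2dm^2\},\quad L:=\lceil\log_\theta(\gamma/d^2)\rceil.
\end{equation}

\begin{theorem}\label{thm:vip}
Suppose that $\inf_Cr=0$. For all $\gamma\in(0,1]$ and $f:\NN^*\to\NN^*$, there are $k\in[1;B(\gamma,f)]$ and $z\in C$ such that $r(z)\le1/f(k)$ and
\[
 \langle\G z-z,x-z\rangle\le\gamma\quad\text{for all }x\in C\text{ with }r(x)\le1/k.
\]
\end{theorem}

\begin{proof}
The numbers $m_i:=\hat f^{(i)}(1)$ increase. By Lemma \ref{lem:sets}, the sets $K_i:=C_{m_i}$ form a decreasing chain of nonempty closed convex sets. Take $i$ and $z$ from Lemma \ref{lem:chain}, and put $k:=2dm_i^2\le m_{i+1}\le B(\gamma,f)$. Since $z\in K_{i+1}$, we have $r(z)\le1/m_{i+1}\le1/f(k)$. If $r(x)\le1/k$, then $x\in K_i$, so $\langle\G z-z,x-z\rangle\le\theta^Ld^2\le\gamma$.
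\end{proof}

If $\gamma\le\varepsilon/2$, this point $z$ satisfies the second half of \eqref{eq:goal} with $B=B(\gamma,f)$. It remains to choose $f$ so that the first half holds.

\section{Strong Convergence Results for One Mapping}\label{sec:single}

We begin with two standard estimates, valid for every $N$. The second is a finite form of Xu's lemma \cite{Xu}.

\begin{lemma}\label{lem:step}
For all $x,z\in C$,
\[
 \|S_nx-z\|^2\le(1-\sigma\lambda_n)\|x-z\|^2+2\lambda_n\langle\G z-z,S_nx-z\rangle+2d\,r(z).
\]
\end{lemma}

\begin{proof}
From $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ we get $\|S_nx-z\|^2\le\|S_nx-S_nz\|^2+2\langle S_nz-z,S_nx-z\rangle$. Apply \eqref{S1} to the first term and \eqref{S4} to the second.
\end{proof}

\begin{lemma}\label{lem:rec}
If $a_i,b,c_i\ge0$ and $a_i\le(1-\sigma\lambda_i)a_{i-1}+\sigma\lambda_ib+c_i$ for $m<i\le n$, then
\[
 a_n\le b+a_m\prod_{i=m+1}^n(1-\sigma\lambda_i)+\sum_{i=m+1}^nc_i.
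\]
\end{lemma}

\begin{proof}
Iterate $a_i-b\le(1-\sigma\lambda_i)(a_{i-1}-b)+c_i$.
\end{proof}

For the rest of this section $N=1$, and $v_n$ is the fixed point of the contraction $S_n$.

\begin{theorem}[cf.\ {\cite[Theorem 6.7]{Koernlein}}]\label{thm:res}
Let $h:\NN\to\NN^*$ satisfy $\lambda_n\ge1/h(n)$ for all $n$. Given $\varepsilon\in(0,1]$ and $g:\NN\to\NN$, put
\[
 \gamma:=\frac{\sigma\varepsilon^2}{16},\qquad
 f(k):=\left\lceil\frac{d\,h^M(\tilde g(\chi(dk)))}{\gamma}\right\rceil,\qquad
 B_{\varepsilon,g}:=B(\gamma,f),\qquad
 \Phi_{\varepsilon,g}:=\chi^M(dB_{\varepsilon,g}).
\]
Then $(\Phi_{\varepsilon,g},B_{\varepsilon,g})$ controls $(v_n)$ at $(\varepsilon,g)$.
\end{theorem}

\begin{proof}
By \eqref{S2}, $r(v_i)\le d\lambda_i\to0$. Take $k$ and $z$ from Theorem \ref{thm:vip}, and put $n:=\chi(dk)\le\Phi_{\varepsilon,g}$. For $i\in[n;\tilde g(n)]$ we have $r(v_i)\le1/k$ and $d\,r(z)\le\gamma\lambda_i$. Lemma \ref{lem:step} with $x=v_i=S_iv_i$ now gives $\sigma\lambda_i\|v_i-z\|^2\le4\gamma\lambda_i$, that is, $\|v_i-z\|\le\varepsilon/2$. So \eqref{eq:goal} holds.
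\end{proof}

\begin{theorem}[cf.\ {\cite[Theorems 6.10 and 6.11]{Koernlein}}]\label{thm:single}
In the setting of Theorem \ref{thm:res}, let $\phi_1:\NN\to\NN$ and $\phi_2:(0,\infty)\to\NN$ satisfy
\[
 \sum_{i=1}^{\phi_1(k)}\lambda_i\ge k\ \text{ for all }k,\qquad
 \frac{|\lambda_n-\lambda_{n+1}|}{\lambda_{n+1}^2}\le\delta\ \text{ for all }\delta>0,\ n\ge\phi_2(\delta).
\]
Put
\[
 m:=\phi_2\!\left(\frac{\sigma^2\varepsilon}{8d}\right),\qquad
 c:=\phi_1\!\left(m+\left\lceil\frac1\sigma\ln\frac{8d}{\varepsilon}\right\rceil\right),\qquad
 g_c(n):=c+g(n+c).
\]
Then $(\Phi_{\varepsilon/2,g_c}+c,\ B_{\varepsilon/2,g_c})$ controls $(u_n)$ at $(\varepsilon,g)$.
\end{theorem}

\begin{proof}
By \eqref{S1} and \eqref{S3}, $\|v_i-v_{i-1}\|\le(1-\sigma\lambda_i)\|v_i-v_{i-1}\|+d|\lambda_i-\lambda_{i-1}|$. For $i>m$ this yields $\|v_i-v_{i-1}\|\le\sigma\lambda_i\varepsilon/8$, and hence
\[
 \|u_i-v_i\|\le(1-\sigma\lambda_i)\|u_{i-1}-v_i\|\le(1-\sigma\lambda_i)\|u_{i-1}-v_{i-1}\|+\sigma\lambda_i\varepsilon/8.
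\]
As all $\lambda_j\le1$, we have $c>m$ and $\sigma\sum_{j=m+1}^c\lambda_j\ge\ln(8d/\varepsilon)$. By Lemma \ref{lem:rec},
\[
 \|u_i-v_i\|\le\frac\varepsilon8+d\exp\Bigl(-\sigma\sum_{j=m+1}^i\lambda_j\Bigr)\le\frac\varepsilon4\quad\text{for all }i\ge c.
\]
Let $n'$ be the index that Theorem \ref{thm:res} provides for $(\varepsilon/2,g_c)$, and put $n:=n'+c$. Then $[n;n+g(n)]\subseteq[n';n'+g_c(n')]$. On the smaller interval, $\|u_i-u_j\|\le\varepsilon/4+\varepsilon/2+\varepsilon/4=\varepsilon$. If $r(x)\le1/B_{\varepsilon/2,g_c}$, then \eqref{eq:cont} also gives $\langle\G u_i-u_i,x-u_i\rangle\le d\varepsilon+3d\varepsilon/4\le2d\varepsilon$ there.
\end{proof}

\begin{remark}[Size of the rates]
This remark is not used in any proof. By \eqref{eq:B}, $R^L\le R\,(d^2/\gamma)^{\ln R/\ln(1/\theta)}$. For fixed $\tau\in(0,1)$, all our rates therefore iterate $\hat f$ polynomially often in $d/\varepsilon$. Those of \cite{Koernlein} iterate the analogous function $\tilde f$ at least $n_{\tilde\varepsilon}^{\,q}$ times, where
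\[
 n_{\tilde\varepsilon}=\lceil8d^4/\tilde\varepsilon^4\rceil,\qquad q:=\max\{1,\lceil\log_\tau(\tilde\varepsilon/6d^2)-1\rceil\}
\]
and $\tilde\varepsilon$ is the auxiliary accuracy defined there. The logarithm of this number is of order $\ln^2(d/\varepsilon)$.

An exact comparison with the rate $\Xi$ of \cite[Theorem 6.7]{Koernlein} requires one correction. The last display in the proof of \cite[Lemma 6.2]{Koernlein} yields the accuracy $\varepsilon/\sigma$ rather than $\varepsilon$, so $\Xi$ has to be evaluated at $\sigma\varepsilon$. Theorem \ref{thm:res} implies this corrected bound for all values of the parameters, as we now check.

We then have $\tilde\varepsilon=\sigma^4\varepsilon^4/(128d^2(6+8d))$. With $A:=16d^2/(\sigma\varepsilon)^2$ we get $d/\tilde\varepsilon\ge A^2$. Using $\ln(1/\tau)\le\sigma/\tau$ and $\ln(1/\theta)\ge\sigma/2$, we obtain
\[
 n_{\tilde\varepsilon}\ge A^8,\qquad q\ge\max\Bigl\{1,\frac\tau\sigma\ln A\Bigr\},\qquad L\le\frac2\sigma\ln A+1\le\frac{2.4}\sigma\ln A.
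\]
Moreover $(2.4/\sigma)\ln R\le8q$: use $R\le A$ if $\tau\ge0.3$, and $R\le9$ otherwise. Hence $R^L\le n_{\tilde\varepsilon}^{\,q}$. Now apply Theorem \ref{thm:res} to the function $\max\{n,g(n)\}-n$ and to the least admissible $\chi$, which is nondecreasing. Our $\hat f$ is then bounded by K\"ornlein's nondecreasing $\tilde f$, so our rate is at most $\Xi(\sigma\varepsilon,g,\chi,h,d)$. Theorems \ref{thm:single} and \ref{thm:family} use the same moduli as their counterparts but evaluate them at different arguments, and we do not claim a pointwise comparison for them.
\end{remark}

\section{Finite Families}\label{sec:family}

Let $N$ be arbitrary. As in \cite[Section 7]{Koernlein}, we assume that moduli $\rho:(0,\infty)\to(0,\infty)$, $\phi_3:(0,\infty)\times\NN\to\NN$ and $\phi_4:(0,\infty)\to\NN$ are given such that, for all $\delta>0$, $x\in C$ and $m\in\NN$,
\begin{enumerate}
 \item $\|T_N\cdots T_1x-x\|<\rho(\delta)$ implies $r(x)<\delta$;
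 \item $\phi_3(\delta,m)\ge m$, and $\prod_{i=m}^n(1-\sigma\lambda_i)\le\delta$ for all $n\ge\phi_3(\delta,m)$;
 \item $\sum_{i\ge\phi_4(\delta)}|\lambda_{i+N}-\lambda_i|\le\delta$.
\end{enumerate}
Here $\rho$ is K\"ornlein's $\hat\rho(d,\cdot)$. We first need a rate for $r(u_n)\to0$. Working at multiples of $N$ avoids any discussion of cyclic rearrangements.

\begin{lemma}\label{lem:reg}
For $k\in\NN^*$ put
\[
 \beta:=\frac1{4Nk},\qquad\delta:=\frac{\min\{\beta,\rho(\beta)\}}{(N+3)d},\qquad
 \alpha(k):=N+\max\bigl\{\phi_3(\delta,\phi_4(\delta)+1),\ \chi(\lceil1/\delta\rceil)\bigr\}.
\]
Then $r(u_j)\le1/k$ for all $j\ge\alpha(k)$.
\end{lemma}

\begin{proof}
Write $j=n+l$, where $N$ divides $n$ and $0\le l<N$; thus $n\ge\alpha(k)-N$. By \eqref{S1} and \eqref{S3}, the numbers $a_i:=\|u_{i+N}-u_i\|$ satisfy $a_i\le(1-\sigma\lambda_i)a_{i-1}+d|\lambda_{i+N}-\lambda_i|$. Lemma \ref{lem:rec} with $m=\phi_4(\delta)$ gives $a_n\le2d\delta$. Since $\lambda_i\le\delta$ for $i\ge n$, \eqref{S2} and nonexpansiveness give, by induction on $t\le N$,
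\[
 \|u_{n+t}-T_t\cdots T_1u_n\|\le td\delta,\qquad\|T_t\cdots T_1u_n-u_n\|\le t\,r(u_n).
\]
The first inequality for $t=N$ shows that $\|T_N\cdots T_1u_n-u_n\|\le(N+2)d\delta<\rho(\beta)$, so $r(u_n)<\beta$. Both inequalities for $t=l$ then give $\|u_j-u_n\|\le2l\beta$. As $r$ is $2$-Lipschitzian, $r(u_j)\le(4l+1)\beta\le1/k$.
\end{proof}

\begin{theorem}[cf.\ {\cite[Theorem 7.9]{Koernlein}}]\label{thm:family}
Given $\varepsilon\in(0,1]$ and $g:\NN\to\NN$, put
\[
 \gamma:=\frac{\sigma\varepsilon^2}{24},\qquad
 n_k:=\phi_3\!\left(\frac{\varepsilon^2}{12d^2},\alpha(k)+1\right),\qquad
 f(k):=\left\lceil\frac{24d\,\tilde g(n_k)}{\varepsilon^2}\right\rceil,\qquad
 \Phi:=\max_{1\le k\le B(\gamma,f)}n_k.
\]
Then $(\Phi,B(\gamma,f))$ controls $(u_n)$ at $(\varepsilon,g)$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:reg} shows that $\inf_Cr=0$. Take $k$ and $z$ from Theorem \ref{thm:vip}. For $i>\alpha(k)$ we have $r(u_i)\le1/k$, so Lemma \ref{lem:step} gives
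\[
 \|u_i-z\|^2\le(1-\sigma\lambda_i)\|u_{i-1}-z\|^2+\sigma\lambda_i\frac{\varepsilon^2}{12}+\frac{2d}{f(k)}.
\]
By Lemma \ref{lem:rec} with $m=\alpha(k)$, every $i\in[n_k;\tilde g(n_k)]$ satisfies
\[
 \|u_i-z\|^2\le\frac{\varepsilon^2}{12}+d^2\cdot\frac{\varepsilon^2}{12d^2}+\frac{2d\,\tilde g(n_k)}{f(k)}\le\frac{\varepsilon^2}4.
\]
So \eqref{eq:goal} holds with $n=n_k\le\Phi$.
\end{proof}

Finally, we remove the boundedness of $C$, under weaker assumptions than those of \cite[Corollaries 6.12 and 7.10]{Koernlein}.

\begin{corollary}\label{cor:unbounded}
Instead of $\diam C\le d$, suppose that the $T_l$ have a common fixed point $v$ with $\|u_0-v\|\le d/2$ and $\|\G v-v\|\le\sigma d/2$. Then Theorems \ref{thm:res}, \ref{thm:single} and \ref{thm:family} hold with the same bounds, where $x$ in Definition \ref{def:control}(ii) ranges over $C':=\{x\in C:\|x-v\|\le d/2\}$. The modulus $\rho$ is needed only on $C'$.
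\end{corollary}

\begin{proof}
The set $C'$ is closed and convex, contains $u_0$ and has diameter at most $d$. Each $T_l$ maps it into itself. So does $\G$, since $\|\G x-v\|\le\tau d/2+\sigma d/2=d/2$ for $x\in C'$. Thus $C'$ contains all $u_n$ and, for $N=1$, all $v_n$. Apply the theorems to $C'$.
\end{proof}

Any given $x\in C$ is covered by enlarging $d$. Some restriction on $x$ is unavoidable: for $C=\RR$, $N=1$, $T_1=I$, $\G=0$, $u_0=1$ and all $\lambda_n<1$, every $u_n$ is positive, and $\langle\G u_n-u_n,x-u_n\rangle\to\infty$ as $x\to-\infty$.

\end{document}
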